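\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\ind}[1]{1_{\{#1\}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fh}{\widehat f}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Uneven Margins Are Necessary: Surrogate Losses for
Overparameterized Classification with Label-Dependent Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which convex surrogate losses give consistent classification with label-dependent costs when the effective dimension of the model is proportional to the sample size. Calibration of the loss is then not enough. We prove an oracle inequality, with a constant independent of the kernel and the distribution, showing that a kernel machine minimizes the risk of a Moreau envelope of its loss. The amount of smoothing varies from point to point. Consistency therefore requires every envelope to be calibrated. This holds precisely when the loss rewards correct predictions as an uneven margin loss does, with the ratio of the margins equal to the ratio of the costs. Optimal tuning of the decision threshold rescues only the translates of these losses. In particular, it does not rescue weighted or logit-adjusted logistic regression. The only losses that serve all costs at once are quadratic. Hinge, squared error, logistic and exponential losses are worked out as examples.
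\end{abstract}

\section{Introduction}

In binary classification with label-dependent costs, a false negative costs $1-\alpha$ and a false positive costs $\alpha$, where $\alpha\in(0,1)$. A decision function $f$ assigns the label $\sign(f(x))$ to $x$, and its expected cost is denoted $R_\alpha(f)$. The empirical cost is hard to minimize, so algorithms minimize a convex surrogate loss $L(y,t)$ instead. \citet{bartlett06} for equal costs and margin losses, and \citet{scott10} for all costs and all losses, identified when a small surrogate regret forces a small regret. The condition is that $L$ be $\alpha$-classification calibrated.

\citeauthor{scott10} applied this theory to the uneven margin losses
\begin{equation}\label{eqn:uml}
L(y,t)=(1-\alpha)\ind{y=1}\phi(t)+\frac{\alpha}{\gamma}\ind{y=-1}\phi(-\gamma t),
\end{equation}
which grew out of heuristics for unbalanced data \citep{karakoulas98,li02}. If $\phi$ is convex and $\phi'(0)<0$, this loss is calibrated for every $\gamma>0$, and he posed the choice of $\gamma$ as an open problem. Calibration does not distinguish plain class weighting, $\gamma=1$, from any other value. Nor does it single out the form (\ref{eqn:uml}) among the many calibrated losses.

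Calibration is the right criterion for algorithms whose surrogate regret tends to zero. For kernel machines, this is the case when the effective dimension is small compared with the sample size $n$. We allow it to be proportional to $n$. Each training point can then move its own prediction by a constant amount, as when documents are described by many rare words, and yet consistent learning remains possible. For this setting we prove the following (Theorem~\ref{thm:main}).
\begin{description}
\item[1.] A convex loss is consistent for $R_\alpha$, for all sequences of kernels satisfying a regularity condition, if and only if it agrees with an uneven margin loss (\ref{eqn:uml}) having
$$
\gamma=\gamma_\alpha:=\frac{1-\alpha}{\alpha}.
$$
Agreement is up to additive constants, on correct predictions, for as long as the loss is decreasing.
\item[2.] If an oracle chooses the best threshold after training, the only additional consistent losses are translates of these.
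\item[3.] A loss is consistent for all costs after thresholding if and only if it is quadratic between two target values.
\item[4.] Without the regularity condition only quadratic losses remain, even for $\alpha=\frac12$.
\end{description}
Thus both the uneven margin form and its parameter are forced. For equal costs, part 1 derives the usual margin losses from a consistency requirement.

The statistical tool is Theorem~\ref{thm:oracle}. Bounds for kernel machines are usually stated in terms of an effective dimension $N_1$ \citep{zhang05,marteau19}. Ours has error $\sqrt{N_2/n}$, where $N_2\le N_1$ is the quantity that governs the variance of ridge regression \citep{hsu14}. In exchange, $L$ is replaced by its Moreau envelope. The features need only a finite second moment, and the constant does not depend on them.

Moreau envelopes are familiar in high-dimensional M-estimation \citep{elkaroui13}, and two works are especially close to Theorem~\ref{thm:oracle}. \citet{zhou22} bound the envelope risk of linear predictors for Gaussian features and multi-index labels. \citet{shamir22} shows that the maximum margin classifier asymptotically minimizes a weighted squared hinge loss, when a fixed number of coordinates is followed by nearly orthogonal ones; see also \citet{zhou23}. The idea that overparameterization changes the effective loss, in a way that may depend on $x$, is theirs. Splitting the spectrum into large and small eigenvalues follows \citet{bartlett20}. These works make distributional assumptions that we do not, and they do not ask which losses stay calibrated.

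It is also known that class weights lose their effect on separable data \citep{byrd19}, as do the additive corrections of \citet{cao19} and \citet{menon21}, while multiplicative corrections do not \citep{kini21}. \citet{lyu25} and \citet{mor25} study the choice of margins for Gaussian mixtures. For hard margins, the ratio $\gamma_\alpha$ is what Shamir's reduction would suggest. These results concern particular losses and models. To our knowledge, no characterization over all convex losses has been given.

Section~\ref{sec:bnd} proves the oracle inequality and a surrogate regret bound. Section~\ref{sec:sc} finds the losses whose envelopes are all calibrated, and Section~\ref{sec:cons} shows that they are the consistent ones. Section~\ref{sec:uml} treats examples, and Section~\ref{sec:disc} concludes. Two appendices contain the supporting lemmas.

\section{Envelope Losses and Regret Bounds}
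\label{sec:bnd}

Let $(X,Y)$ have distribution $P$ on $\sX\times\{-1,1\}$, let $\eta(x)=P(Y=1|X=x)$, and put $\sign(0)=-1$. With $R_\alpha^*=\inf_fR_\alpha(f)$, the regret is
\begin{equation}\label{eqn:regret}
R_\alpha(f)-R_\alpha^*=E\big[|\eta(X)-\alpha|\,\ind{\sign f(X)\ne\sign(\eta(X)-\alpha)}\big].
\end{equation}

Throughout, a loss has convex partial losses $L_y=L(y,\cdot):\reals\to[0,\infty)$. It is $\alpha$-classification calibrated ($\alpha$-CC) if, for each $\eta\in[0,1]$ other than $\alpha$, the infimum of $\eta L_1(t)+(1-\eta)L_{-1}(t)$ over $\{t:t(\eta-\alpha)\le0\}$ exceeds the infimum over $\reals$. By \citet[Theorem 4]{scott10}, a loss that is differentiable at $0$ is $\alpha$-CC if and only if
\begin{equation}\label{eqn:cc}
L_1'(0)<0,\qquad L_{-1}'(0)>0,\qquad \alpha L_1'(0)+(1-\alpha)L_{-1}'(0)=0.
\end{equation}
We call $L$ \emph{standard} if $L_y(t)=O(t^2)$ as $|t|\to\infty$ and its one-sided derivatives satisfy $L_1'(0+)<0<L_{-1}'(0-)$. The second condition holds for any loss that is calibrated for some cost.

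For $\tau>0$ the \emph{envelope} of $L$ is the loss
$$
L_y^\tau(t):=\min_{s\in\reals}\Big\{L_y(s)+\frac{(s-t)^2}{2\tau}\Big\},
$$
and $L^0:=L$. For $\tau>0$ it is convex and differentiable, with derivative $(t-s)/\tau$ where $s$ is the minimizer \citep{moreau65}. Define the conditional risk and conditional regret
$$
C(\eta,\tau,t):=\eta L_1^\tau(t)+(1-\eta)L_{-1}^\tau(t),\qquad
\Delta(\eta,\tau,t):=C(\eta,\tau,t)-\inf_sC(\eta,\tau,s).
$$
Both are continuous (Lemma~\ref{lem:env}). Write $[t]_B=\max(-B,\min(B,t))$ for clipping, and
$$
\omega(B):=\max_y\sup_t\{L_y([t]_B)-L_y(t)\}
$$
for its cost. By convexity and nonnegativity, $\omega(B)$ decreases to $0$ as $B\to\infty$. It vanishes once $[-B,B]$ contains a minimizer of each partial loss.

\subsection{An oracle inequality for kernel machines}

Let $\Phi$ be a measurable map from $\sX$ to a separable Hilbert space $\sH$, with $E\|\Phi(X)\|^2<\infty$, and write $f_w=\ip{w}{\Phi(\cdot)}$. Given independent copies $Z_i=(X_i,Y_i)$ of $Z=(X,Y)$, the \emph{kernel machine} is $\fh=f_{\widehat w}$, where $\widehat w$ minimizes
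$$
J(w):=\sum_{i=1}^nL(Y_i,f_w(X_i))+\half\|w\|^2.
$$
The regularization parameter is absorbed in the scale of $\Phi$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma=E[\Phi(X)\otimes\Phi(X)]$, and define
$$
N_1:=\sum_j\frac{n\mu_j}{1+n\mu_j},\qquad
N_2:=\sum_j\Big(\frac{n\mu_j}{1+n\mu_j}\Big)^2,
$$
$$
\tau(x):=\ip{\Phi(x)}{(I+n\Sigma)^{-1}\Phi(x)}.
$$
The function $\tau$ is the ridge \emph{leverage}, and $E\tau(X)=N_1/n$. The envelope risk of $f$ is $R^\tau(f):=E\,C(\eta(X),\tau(X),f(X))$.

\begin{thm}\label{thm:oracle}
Let $L$ be standard and $B\ge1$. There is a constant $c$, depending only on $L$ and $B$, such that for all $P$, $\Phi$, $n$ and $h\in\sH$,
\begin{align}
E\,R^\tau([\fh]_B)\le{}& R^\tau([f_h]_B)+\frac{\|h\|^2}{2n}+c\sqrt{\frac{N_2}{n}}\notag\\
&+c\,E\big[f_h(X)^2\ind{|f_h(X)|>B}\big]+\omega(B).\label{eqn:oracle}
\end{align}
\end{thm}

\begin{proof}
Let $G$ be a Lipschitz constant of the partial losses on $[-B-1,B+1]$, and let $U$ be their maximum on $[-B,B]$. By Lemma~\ref{lem:env}, the function $\ell(z,t):=L_y^{\tau(x)}([t]_B)$ takes values in $[0,U]$ and is $G$-Lipschitz in $t$. The value of $c$ may change from line to line.

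Put $\theta=\sqrt{N_2/n}$. If $\theta=0$ then $\Phi(X)=0$ almost surely, and if $\theta>1$ the result holds with $c=U$. So assume $0<\theta\le1$. Decompose $\sH=\sH_0\oplus\sH_1\oplus\sH_2$ into the eigenspaces of $\Sigma$ with $n\mu\ge1$, with $\theta\le n\mu<1$, and with $n\mu<\theta$. Let $\Sigma_k$ be the restriction of $\Sigma$ to $\sH_k$. The definition of $N_2$ gives $\dim\sH_0\le4n\theta^2$ and $\sum_{n\mu_j<1}n\mu_j^2\le4\theta^2$. Hence
\begin{equation}\label{eqn:split}
n\|\Sigma_1\|\le1,\qquad \tr\Sigma_1\le4\theta,\qquad n\|\Sigma_2\|\le\theta,\qquad n\tr\Sigma_2^2\le4\theta^2.
\end{equation}
Let $\Psi_i$ be the projection of $\Phi(X_i)$ on $\sH_2$, and put $\sigma_i=\|\Psi_i\|^2$ and $\tau_i=\tau(X_i)$. Expanding in an eigenbasis,
\begin{equation}\label{eqn:lev}
E|\tau_i-\sigma_i|\le\frac{\dim\sH_0}{n}+\tr\Sigma_1+n\tr\Sigma_2^2\le12\theta.
\end{equation}

We first bound $J(\widehat w)$ from above. If $|f_h(X_i)|\le B$, let $q_i$ be the slope $q(Y_i,\sigma_i,f_h(X_i))$ of Lemma~\ref{lem:env}, part 1. Otherwise let $q_i=0$. The vectors $q_i\Psi_i$ are independent with a common mean $m$. For $w=h-\sum_i(q_i\Psi_i-m)$ we have
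$$
E\|w\|^2\le\|h\|^2+nE[q_1^2\sigma_1],\qquad f_w(X_i)=f_h(X_i)-\sigma_iq_i+\xi_i,
$$
where $\xi_i=\ip{m}{\Psi_i}-\sum_{j\ne i}\ip{q_j\Psi_j-m}{\Psi_i}$. Given $Z_i$, the terms of the sum are independent and centered. Each of the $n$ terms of $\xi_i$ has second moment at most $G^2\tr\Sigma_2^2$. Therefore $E\xi_i^2\le4G^2\theta^2$. If $|f_h(X_i)|\le B$, parts 1 and 3 of Lemma~\ref{lem:env} give
$$
L(Y_i,f_w(X_i))+\half\sigma_iq_i^2\le L_{Y_i}^{\sigma_i}(f_h(X_i))+c(|\xi_i|+\xi_i^2).
$$
Otherwise the left side is at most $c(f_h(X_i)^2+\xi_i^2)$, by quadratic growth. Replacing $L^{\sigma_i}$ by $L^{\tau_i}$ costs at most $\half G^2|\tau_i-\sigma_i|$. Summing and using (\ref{eqn:lev}),
\begin{equation}\label{eqn:upper}
\frac{EJ(\widehat w)}{n}\le R^\tau([f_h]_B)+\frac{\|h\|^2}{2n}+c\,E\big[f_h(X)^2\ind{|f_h(X)|>B}\big]+c\theta.
\end{equation}

Next we bound $J(w)$ from below for every $w=w_0+w_1+w_2$, where $w_k\in\sH_k$. Let $S_1,S_2$ be the random variables of Lemma~\ref{lem:orth}, and $S_3$ that of Lemma~\ref{lem:head}. They do not depend on $w$. Put $u=f_{w_0+w_1}$. By Lemma~\ref{lem:env}, part 2, there are new slopes $q_i\in[-G,G]$ such that
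$$
L(Y_i,f_w(X_i))\ge\ell(Z_i,u(X_i))-\omega(B)+\half\tau_iq_i^2+q_i\ip{w_2}{\Psi_i}.
$$
Let $v=\sum_iq_i\Psi_i$. Then $\ip{w_2}{v}+\half\|w_2\|^2=\half\|w_2+v\|^2-\half\|v\|^2$, and $\|v\|^2\le\sum_i\sigma_iq_i^2+G^2S_2$. Consequently
\begin{align*}
J(w)\ge{}&\sum_i\ell(Z_i,u(X_i))+\half\|w_1\|^2+\half\|w_2+v\|^2\\
&-n\omega(B)-\half G^2\Big(S_2+\sum_i|\tau_i-\sigma_i|\Big).
\end{align*}
On the other hand, $R^\tau([f_w]_B)\le E_Z\ell(Z,u(X))+G\|\Sigma_2^{1/2}w_2\|$, and
$$
G\|\Sigma_2^{1/2}w_2\|\le G\sqrt{\theta/n}\,\|w_2+v\|+G^2S_1
\le\frac{\|w_2+v\|^2}{2n}+\frac{G^2\theta}{2}+G^2S_1.
$$
Subtracting, we obtain for all $w$ simultaneously
$$
R^\tau([f_w]_B)-\frac{J(w)}n\le\omega(B)+S_3+\frac{G^2\theta}2+G^2S_1+\frac{G^2}{2n}\Big(S_2+\sum_i|\tau_i-\sigma_i|\Big).
$$
By (\ref{eqn:lev}) and Lemmas~\ref{lem:orth} and~\ref{lem:head}, the right side has expectation at most $\omega(B)+c\theta$. Take $w=\widehat w$ and apply (\ref{eqn:upper}).
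\end{proof}

On $[-B,B]$ we have $0\le L-L^\tau\le G^2\tau/2$. Thus (\ref{eqn:oracle}) also holds for the ordinary $L$-risk, with the extra term $G^2N_1/(2n)$. This recovers a classical bound of order $\sqrt{N_1/n}$. The new case is $N_1\asymp n$ and $N_2=o(n)$, where the envelope cannot be removed.

\subsection{A surrogate regret bound}

The leverage depends on the point, the kernel, the regularization and the distribution. We therefore ask for calibration at all of its values.

\begin{defn}
$L$ is \emph{$\alpha$-stably calibrated}, written $\alpha$-SC, if $L^\tau$ is $\alpha$-CC for every $\tau>0$. It is \emph{$\alpha$-SC at $t_0$} if the translate $L(y,t_0+\cdot)$ is $\alpha$-SC.
\end{defn}

\begin{cor}
Let $L$ be standard, $\alpha$-CC and $\alpha$-SC, and let $T<\infty$. There is a convex, strictly increasing $\psi$ with $\psi(0)=0$, depending only on $L,\alpha,T$, such that whenever $\tau(X)\le T$ almost surely,
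$$
\psi\big(ER_\alpha(\fh)-R_\alpha^*\big)\le V-E\inf_tC(\eta(X),\tau(X),t),
$$
where $V$ is the right side of (\ref{eqn:oracle}).
\end{cor}

\begin{proof}
We argue as in \citet[Theorem 1]{scott10}. Let $\psi$ be the largest convex function on $[0,\max(\alpha,1-\alpha)]$ such that $\psi(|\eta-\alpha|)\le\Delta(\eta,\tau,0)$ for all $\eta$ and all $\tau\le T$. Then $\psi\ge0$ and $\psi(0)=0$. By calibration and compactness, $\Delta(\eta,\tau,0)\ge\delta>0$ when $|\eta-\alpha|\ge\epsilon/2$ and $\tau\le T$. Hence $\psi(s)\ge\delta(s-\epsilon/2)_+$. So $\psi(\epsilon)>0$ for $\epsilon>0$, and $\psi$ is strictly increasing. If $t(\eta-\alpha)\le0$, convexity and calibration give $\Delta(\eta,\tau,t)\ge\Delta(\eta,\tau,0)$. Clipping preserves signs, so the result follows from (\ref{eqn:regret}), Jensen's inequality and Theorem~\ref{thm:oracle}.
\end{proof}

\section{Stable Calibration}
\label{sec:sc}

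In this section $L$ need not be standard. For $t\ge0$ define the \emph{gain}
$$
\Gamma_y(t):=L_y(0)-\min_{0\le s\le t}L_y(ys).
$$
This is the most that an example with label $y$ can save by moving its prediction a distance at most $t$ in the correct direction. It is continuous, concave and nondecreasing. Let $s_y(\tau)$ be the maximizer of $\Gamma_y(t)-t^2/(2\tau)$ over $t\ge0$.

\begin{thm}\label{thm:sc}
$L$ is $\alpha$-SC if and only if $\Gamma_1$ is not identically zero and
\begin{equation}\label{eqn:gain}
\Gamma_{-1}(t)=\gamma_\alpha^{-2}\,\Gamma_1(\gamma_\alpha t)\qquad\mbox{for all }t\ge0.
\end{equation}
\end{thm}

\begin{proof}
The minimizer of $L_y(ys)+s^2/(2\tau)$ over $s\in\reals$ is positive if and only if $s\mapsto L_y(ys)$ has a negative right derivative at $0$, that is, $\Gamma_y\not\equiv0$. In that case it equals $s_y(\tau)$, because moving beyond the point where $L_y(ys)$ stops decreasing only increases the quadratic term. So the two inequalities in (\ref{eqn:cc}) hold for $L^\tau$ exactly when neither gain vanishes identically, and then
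\begin{equation}\label{eqn:slopes}
(L_1^\tau)'(0)=-s_1(\tau)/\tau,\qquad (L_{-1}^\tau)'(0)=s_{-1}(\tau)/\tau.
\end{equation}
The equality in (\ref{eqn:cc}) becomes $s_{-1}(\tau)=s_1(\tau)/\gamma_\alpha$.

Let $\widetilde\Gamma$ be the right side of (\ref{eqn:gain}). Since
$$
\widetilde\Gamma(t)-\frac{t^2}{2\tau}=\gamma_\alpha^{-2}\Big(\Gamma_1(\gamma_\alpha t)-\frac{(\gamma_\alpha t)^2}{2\tau}\Big),
$$
the maximizer associated with $\widetilde\Gamma$ is $s_1(\tau)/\gamma_\alpha$. It remains to show that a gain $\Gamma$ is determined by its maximizers $s(\tau)$, $\tau>0$. For $t>0$, concavity shows that $s(\tau)>t$ if and only if $\Gamma'(t+)>t/\tau$. Since $\Gamma'(t+)\ge0$,
$$
\Gamma'(t+)=\sup\{t/\tau:s(\tau)>t\},
$$
with $\sup\emptyset=0$. Together with $\Gamma(0)=0$, this determines $\Gamma$.
\end{proof}

\begin{cor}\label{cor:uml}
Let $\phi\ge0$ be convex with $\phi'(0)<0$. The uneven margin loss (\ref{eqn:uml}) is $\alpha$-SC if and only if $\gamma=\gamma_\alpha$.
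\end{cor}

\begin{proof}
With $\Gamma(t)=\phi(0)-\min_{[0,t]}\phi$, condition (\ref{eqn:gain}) reads $\Gamma(\gamma t)/\gamma=\Gamma(\gamma_\alpha t)/\gamma_\alpha$. This holds if $\gamma=\gamma_\alpha$. For the converse let $t\to\infty$, noting that $0<\Gamma(\infty)<\infty$.
\end{proof}

In the classical theory, a loss such as the logistic is calibrated for every cost once the threshold is moved. Stable calibration is much more rigid.

\begin{defn}
$L$ is \emph{quadratic with targets $a<b$} if, for some $\kappa>0$ and all $t\in[a,b]$,
$$
L_1(t)=\inf L_1+\kappa(b-t)^2,\qquad L_{-1}(t)=\inf L_{-1}+\kappa(t-a)^2.
$$
\end{defn}

Examples are the squared error, squared hinge and modified Huber losses.

\begin{thm}\label{thm:rigid}
Let $\mathcal A$ be the set of $\alpha\in(0,1)$ such that $L$ is $\alpha$-SC at some point.
\begin{description}
\item[1.] If $L_1$ is strictly decreasing, or is piecewise linear with finitely many pieces, then $\mathcal A$ has at most one element.
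\item[2.] If $\mathcal A$ is dense in $(0,1)$, then $L$ is quadratic.
\item[3.] If $L$ is quadratic with targets $a<b$, then for every $\alpha$ it is $\alpha$-SC at $(1-\alpha)a+\alpha b$ and at no other point.
\end{description}
\end{thm}

\begin{proof}
Let $A_+(s)=\max(0,-L_1'(s+))$, which is nonincreasing, and $A_-(s)=\max(0,L_{-1}'(s-))$, which is nondecreasing. Take right derivatives in (\ref{eqn:gain}) for a translate of $L$. We find that $L$ is $\alpha$-SC at $t$ if and only if, with $\gamma=\gamma_\alpha$,
\begin{equation}\label{eqn:reflect}
A_+(t)>0\quad\mbox{and}\quad \gamma A_-(s)=A_+\big(t+\gamma(t-s)\big)\ \mbox{ for all }s\le t.
\end{equation}

Suppose (\ref{eqn:reflect}) holds for $(\gamma,t)$ and $(\gamma',t')$, where $\rho:=\gamma'/\gamma<1$. Then $A_+(t)/A_-(t)=\gamma>\gamma'=A_+(t')/A_-(t')$, so $t<t'$ by monotonicity. For $x\ge t$ put $s=t-(x-t)/\gamma$ and $F(x)=t'+\gamma'(t'-s)$. Eliminating $A_-(s)$ between the two identities gives
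\begin{equation}\label{eqn:self}
A_+(F(x))=\rho A_+(x)\qquad\mbox{for all }x\ge t.
\end{equation}
The map $F$ is affine with slope $\rho$, and $F(t)>t$. So the iterates $F^k(t)$ increase to its fixed point $b$, and $A_+(F^k(t))=\rho^kA_+(t)$. Thus $A_+$ takes infinitely many values, is positive on $(-\infty,b)$, and vanishes on $[b,\infty)$. This proves 1. It also shows that $b$ does not depend on the chosen pair of costs.

To prove 2, fix $\alpha\in\mathcal A$ and a corresponding $t$. Since $F(t)=b-\rho(b-t)$, (\ref{eqn:self}) gives $A_+(b-\rho(b-t))=\rho A_+(t)$ for a dense set of $\rho\in(0,1)$. By monotonicity, $A_+(s)=2\kappa(b-s)_+$ on $[t,\infty)$ for some $\kappa>0$. The constant $\kappa$ is determined by the behavior of $A_+$ near $b$, so it does not depend on $\alpha$. By (\ref{eqn:reflect}), $A_-(s)=2\kappa(s-a)_+$ on $(-\infty,t]$, where $a=t-(b-t)/\gamma_\alpha$. As $a=\inf\{s:A_-(s)>0\}$, it does not depend on $\alpha$ either. Hence $t=(1-\alpha)a+\alpha b$. Letting $\alpha$ approach $0$ and $1$ extends the two formulas to $(a,\infty)$ and $(-\infty,b)$ respectively. Integrating them proves 2.

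For 3, a quadratic loss satisfies these two formulas. Condition (\ref{eqn:reflect}) with $s=t$ forces $a<t<b$ and $b-t=\gamma(t-a)$. For this $t$ it holds for every $s\le t$.
\end{proof}

\section{Consistency}
\label{sec:cons}

A \emph{design} is a distribution $P_X$ together with a feature map $\Phi_n$ for each sample size $n$. We write $\fh_n$ and $\tau_n$ for the resulting kernel machine and leverage.

\begin{defn}
A design is \emph{admissible} if
\begin{description}
\item[(a)] $N_1=O(n)$ and $N_2=o(n)$, and
\item[(b)] for each bounded measurable $g$ there are $h_n$ with $f_{h_n}\to g$ in $L^2(P_X)$ and $\|h_n\|^2=o(n)$.
\end{description}
It is \emph{regular} if, in addition, $\tau_n$ converges in probability to some $\tau_\infty:\sX\to(0,\infty)$.
\end{defn}

Admissibility asks no more than that regression be possible: for uniformly bounded features, it holds whenever least squares is consistent (Lemma~\ref{lem:ls}). The Gaussian kernel in growing dimension gives regular designs with any prescribed constant $\tau_\infty$ (Appendix~\ref{app:design}).

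We say $L$ is \emph{$\alpha$-consistent} on a design if $ER_\alpha(\fh_n)\to R_\alpha^*$ for every measurable $\eta:\sX\to[0,1]$. It is \emph{$\alpha$-consistent after thresholding} if $E\inf_tR_\alpha(\fh_n-t)\to R_\alpha^*$ for every such $\eta$. In the second definition the threshold may depend on both the sample and the true distribution.

\subsection{The limiting classifier}

Probabilities below refer to the sample and an independent $X$.

\begin{thm}\label{thm:limit}
Let $L$ be standard, let the design be regular, and fix $t\in\reals$. Put $D(x)=\frac{\partial C}{\partial t}(\eta(x),\tau_\infty(x),t)$. Then
$$
P\big(D(X)\ne0\ \mbox{ and }\ D(X)(\fh_n(X)-t)\ge0\big)\to0.
$$
\end{thm}

\begin{proof}
Let $B>\max(2,|t|)$. Let $g(x)$ be the smallest minimizer of $C(\eta(x),\tau_\infty(x),\cdot)$ on $[1-B,B-1]$. By Lemma~\ref{lem:env}, part 2, $\Delta(\eta,\tau_\infty,g)\le\omega(B-1)$. Choose $h_n$ for $g$ as in (b). Where $|f_{h_n}|>B$ we have $|f_{h_n}|\le B|f_{h_n}-g|$, so $E[f_{h_n}^2\ind{|f_{h_n}|>B}]\to0$. Replacing $\tau_n$ by $\tau_\infty$ changes the envelope risk of any clipped function by at most $E\min(U,G^2|\tau_n-\tau_\infty|/2)$, which tends to $0$. Theorem~\ref{thm:oracle} therefore gives
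$$
\limsup_nE\,\Delta\big(\eta(X),\tau_\infty(X),[\fh_n(X)]_B\big)\le2\omega(B-1).
$$
Let $E_n$ be the event in the statement, and put $\delta(x)=\Delta(\eta(x),\tau_\infty(x),t)$. On $E_n$ the integrand is at least $\delta(X)$, by convexity. Letting $B\to\infty$, we get $E[\delta(X)1_{E_n}]\to0$. Since $\delta(x)>0$ wherever $D(x)\ne0$, it follows that $P(E_n)\to0$.
\end{proof}

Define the \emph{effective cost} of a standard loss by
\begin{equation}\label{eqn:eff}
\alpha_L(\tau):=\frac{s_{-1}(\tau)}{s_1(\tau)+s_{-1}(\tau)}.
\end{equation}
By (\ref{eqn:slopes}), $L$ is $\alpha$-SC if and only if $\alpha_L\equiv\alpha$. Moreover, for $t=0$, $D(x)$ is a positive multiple of $\alpha_L(\tau_\infty(x))-\eta(x)$. So in the limit the kernel machine compares $\eta(x)$ with $\alpha_L(\tau_\infty(x))$, whatever cost the loss was designed for.

\subsection{Characterization of the consistent losses}

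\begin{thm}\label{thm:main}
Let $L$ be a standard loss and $\alpha\in(0,1)$.
\begin{description}
\item[1.] $L$ is $\alpha$-consistent on every regular design if and only if it is $\alpha$-SC, that is, if and only if (\ref{eqn:gain}) holds.
\item[2.] $L$ is $\alpha$-consistent after thresholding on every regular design if and only if it is $\alpha$-SC at some $t_0$. The fixed threshold $t_0$ then suffices.
\item[3.] The property in part 2 holds for every cost if and only if $L$ is quadratic.
\item[4.] $L$ is $\alpha$-consistent on every admissible design if and only if it is quadratic with targets satisfying $(1-\alpha)a+\alpha b=0$.
\end{description}
\end{thm}

\begin{proof}
The counterexamples are linear models with a few common features and many rare ones. Let $X$ be uniform on $[0,1)$ and $m=\lceil\sqrt n\,\rceil$. For uniformly bounded functions $\sigma_n\ge0$ and $\chi_n$, let
\begin{equation}\label{eqn:rare}
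\Phi_n(x)=\big(e_{\lfloor mx\rfloor},\ \chi_n(x),\ \sqrt{\sigma_n(x)}\,e_{\lfloor n^2x\rfloor}\big)\in\reals^m\times\reals\times\reals^{n^2},
\end{equation}
where the $e_j$ are coordinate vectors. The second moment matrix of the last block has norm $O(n^{-2})$. By Lemma~\ref{lem:split}, condition (a) holds and $E|\tau_n(X)-\sigma_n(X)|\to0$. Averaging $g$ over the $m$ cells verifies (b). So these designs are admissible.

For $\eta\in(0,1)$ and $\tau>0$, let $I(\eta,\tau)$ be the set of minimizers of $C(\eta,\tau,\cdot)$. It is a nonempty compact interval, because $(L_1^\tau)'(0)<0<(L_{-1}^\tau)'(0)$. We will use the following fact.
\begin{description}
\item[($*$)] If $I(\eta,\tau)\cap I(\eta,\tau')\ne\emptyset$ for all $\tau,\tau'>0$, then $L$ is $\eta$-SC at some point.
\end{description}
Indeed, pairwise intersecting compact intervals have a common point $t_0$, and there $\eta(L_1^\tau)'(t_0)+(1-\eta)(L_{-1}^\tau)'(t_0)=0$ for all $\tau>0$. The first derivative is negative if $t_0\le0$, and the second is positive if $t_0\ge0$. In either case all of (\ref{eqn:cc}) holds at $t_0$.

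\emph{Part 1.} If $L$ is $\alpha$-SC at $t_0$, then for $t=t_0$ the function $D$ has the sign of $\alpha-\eta$. By Theorem~\ref{thm:limit} and (\ref{eqn:regret}), $ER_\alpha(\fh_n-t_0)\to R_\alpha^*$. This proves sufficiency in parts 1 and 2.

If $L$ is not $\alpha$-SC, pick $\tau$ with $\alpha_L(\tau)\ne\alpha$. Use (\ref{eqn:rare}) with $\sigma_n\equiv\tau$ and $\chi_n\equiv0$, and let $\eta$ be a constant strictly between $\alpha$ and $\alpha_L(\tau)$. By Theorem~\ref{thm:limit}, the expected regret tends to $|\eta-\alpha|>0$.

\emph{Part 2.} Assume consistency after thresholding. We claim that
\begin{equation}\label{eqn:order}
\min I(\eta,\tau)\le\max I(\eta',\tau')\qquad\mbox{for }0<\eta<\alpha<\eta'<1,\ \ \tau,\tau'>0.
\end{equation}
If not, choose $s$ with $\max I(\eta',\tau')<s<\min I(\eta,\tau)$. Use (\ref{eqn:rare}) with $\chi_n\equiv0$, and let $(\eta(x),\sigma_n(x))$ equal $(\eta,\tau)$ on the left half of $[0,1)$ and $(\eta',\tau')$ on the right half. Apply Theorem~\ref{thm:limit} with $t=s$. Outside a set whose expected measure tends to $0$, we have $\fh_n>s$ on the left and $\fh_n<s$ on the right. A threshold at most $s$ thus disagrees with the optimal classifier on nearly all of the left half, and a larger threshold does so on nearly all of the right half. The expected regret after thresholding is at least $\half\min(\alpha-\eta,\eta'-\alpha)-o(1)$, a contradiction.

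Now let $\eta,\eta'\to\alpha$ in (\ref{eqn:order}). The minimizers stay bounded, and their limit points are minimizers. Hence $\min I(\alpha,\tau)\le\max I(\alpha,\tau')$ for all $\tau,\tau'$, and ($*$) applies.

\emph{Part 3} follows from part 2 and Theorem~\ref{thm:rigid}.

\emph{Part 4, sufficiency.} By Theorem~\ref{thm:rigid} and continuity of $\Delta$, the function $g=(1-\eta)a+\eta b$ satisfies $\Delta(\eta,\tau,g)=0$ for all $\tau\ge0$. Take $B=\max(|a|,|b|)+1$, so that $\omega(B)=0$. Applying Theorem~\ref{thm:oracle} to the approximants of $g$, as in the previous proof, gives
$$
E\,\Delta\big(\eta(X),\tau_n(X),[\fh_n(X)]_B\big)\to0.
$$
The loss $L^\tau$ is $\alpha$-CC for all $\tau\ge0$. By compactness, a wrong sign makes the integrand at least a positive constant on $\{|\eta-\alpha|\ge\epsilon,\ \tau_n\le T\}$. So the expected regret is at most $\epsilon+N_1/(nT)+o(1)$, where $\epsilon$ and $T$ are arbitrary.

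\emph{Part 4, necessity.} By part 1, $L$ is $\alpha$-SC at $0$. By Theorem~\ref{thm:rigid}, it suffices to verify the hypothesis of ($*$) for every $\eta\in(0,1)$ other than $\alpha$. Suppose instead that $I=I(\eta,\tau)$ and $I'=I(\eta,\tau')$ are at distance $3\delta>0$. Let $\eta(x)\equiv\eta$, let $M\ge2$, and put $p=M^{-3}$. Divide each of the $m$ cells in (\ref{eqn:rare}) into four pieces of relative lengths $\half$, $\half-2p$, $p$, $p$. On these pieces let $(\sigma_n,\chi_n)$ equal
$$
(\tau,0),\qquad(\tau',1),\qquad(\tau',M),\qquad(\tau',-M).
$$
Pick $t\in I$ and $t'\in I'$, and take $f_h=t+(t'-t)\chi_n$ with $\|h\|^2=O(m)$. Its conditional regret is $0$ on the first two pieces and $O(M^2)$ on the others. Choose $B\ge1$ so that $\omega(B)\le1/M$ and $(-B,B)$ contains the range of $f_h$ and the closed $\delta$-neighborhoods of $I$ and $I'$. Theorem~\ref{thm:oracle} gives, with $c'$ independent of $M$,
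\begin{equation}\label{eqn:M}
\limsup_nE\,\Delta\big(\eta,\sigma_n(X),[\fh_n(X)]_B\big)\le c'/M.
\end{equation}

Write $\fh_n(X)=u+\zeta\chi_n(X)+r$ according to the three blocks of (\ref{eqn:rare}). Since $\|\widehat w\|^2\le2J(0)=O(n)$, we have $Er^2=O(1/n)$. So (\ref{eqn:M}) remains true with $r$ removed. The pair $(u,\zeta)$ depends only on the sample and the cell of $X$, so it is independent of which piece contains $X$. Therefore
$$
\limsup_nE\big[\Delta(\eta,\tau,[u]_B)+\Delta(\eta,\tau',[u+\zeta]_B)\big]\le4c'/M.
$$
Unless $u$ is within $\delta$ of $I$ and $u+\zeta$ is within $\delta$ of $I'$, the integrand exceeds a positive constant independent of $M$. For large $M$, and then large $n$, both events thus hold with probability at least $\half$. In that case $|\zeta|\ge\delta$, and $|u|$ is bounded independently of $M$. If $M$ was taken large enough, $u+M\zeta$ and $u-M\zeta$ then have opposite signs and absolute values at least $1$. One of them has the wrong sign, so the expected regret is at least $|\eta-\alpha|p/2-o(1)$. This contradicts consistency.
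\end{proof}

The proof of Theorem~\ref{thm:limit} also allows $\tau_\infty$ to vanish, provided $L$ is differentiable at $t$. Hence a standard $\alpha$-SC loss that is differentiable at $0$ is consistent in the classical regime too, and in designs that are overparameterized on only part of the input space.

\section{Uneven Margin Losses}
\label{sec:uml}

We return to the losses (\ref{eqn:uml}). All are $\alpha$-CC, but by Corollary~\ref{cor:uml} only $\gamma=\gamma_\alpha$ is stably calibrated. The effective cost (\ref{eqn:eff}) shows what other choices do.

\subsection{Uneven hinge loss}

For $\phi(t)=(1-t)_+$,
$$
s_1(\tau)=\min((1-\alpha)\tau,1),\qquad s_{-1}(\tau)=\min(\alpha\tau,1/\gamma).
$$
The effective cost equals $\alpha$ for small $\tau$ and $1/(1+\gamma)$ for large $\tau$. In particular, the class-weighted support vector machine, $\gamma=1$, ignores the costs entirely once $\tau\ge1/\min(\alpha,1-\alpha)$. By (\ref{eqn:reflect}), however, its loss is $\alpha$-SC at $t_0=2\alpha-1$. It is therefore repaired by keeping the class weights and also moving the threshold to $2\alpha-1$.

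\subsection{Uneven squared error loss}

For $\phi(t)=(1-t)^2$ we find
$$
\frac{\alpha_L(\tau)}{1-\alpha_L(\tau)}=\frac{\alpha}{1-\alpha}\cdot\frac{1+2(1-\alpha)\tau}{1+2\alpha\gamma\tau}.
$$
When $\gamma=\gamma_\alpha$, the partial losses are $(1-\alpha)(t-1)^2$ and $(1-\alpha)(t+1/\gamma_\alpha)^2$. This is unweighted least squares with recoded targets, and it is $\alpha$-consistent on every admissible design. Class-weighted least squares is not, unless $\alpha=\half$.

\subsection{Uneven logistic loss}

Consider, more generally,
$$
L_y(t)=a_y\log\big(1+e^{b_y-yc_yt}\big),\qquad a_y,c_y>0.
$$
This includes class weights, the additive margins of \citet{cao19}, the logit adjustment of \citet{menon21}, and the multiplicative adjustment of \citet{kini21}. As $s\to-\infty$, the two sides of (\ref{eqn:reflect}) decay at the exponential rates $c_{-1}$ and $\gamma_\alpha c_1$. Stable calibration at any point therefore requires $c_{-1}/c_1=\gamma_\alpha$.

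Suppose $\alpha\ne\half$ and $c_1=c_{-1}$. By Theorem~\ref{thm:main}, for any weights and additive margins there is a regular design on which the kernel machine is inconsistent even with the best threshold. This includes the usual practice of fitting ordinary logistic regression and then moving the threshold. By contrast, the loss
$$
L_1(t)=(1-\alpha)^2\log\big(1+e^{-t/(1-\alpha)}\big),\qquad
L_{-1}(t)=\alpha^2\log\big(1+e^{t/\alpha}\big)
$$
satisfies (\ref{eqn:gain}), so it is $\alpha$-consistent on every regular design with threshold $0$.

\subsection{Uneven exponential loss}

Let $\phi(t)=e^{-t}$ for $t\ge0$. To meet the growth condition, continue $\phi$ by its tangent line for $t<0$, which does not change the gains. Then $s_1e^{s_1}=(1-\alpha)\tau$ and $s_{-1}e^{\gamma s_{-1}}=\alpha\tau$, so $\alpha_L(\tau)\to1/(1+\gamma)$ as $\tau\to\infty$. As \citet{scott10} observes, the boosting method of \citet{masnadi07} corresponds to $\gamma=\alpha/(1-\alpha)$. This is the reciprocal of $\gamma_\alpha$. In a kernel machine with large leverage, that choice drives the effective cost to $1-\alpha$, which exchanges the two costs.

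\section{Discussion}
\label{sec:disc}

A kernel machine can lower the loss of a single training point by moving its prediction a distance $s$, at a price of about $s^2/(2\tau)$. Calibration balances the two classes only for infinitesimal moves. Balancing them for moves of every size forces one gain to be a rescaled copy of the other, and this is the uneven margin form. In terms of the cost $\pi_y$ of misclassifying label $y$, the prescription is
$$
L(y,t)=\pi_y^2\,\phi(yt/\pi_y).
$$
The margin of a class is proportional to its cost, and its weight is proportional to the square of its cost. The function $\phi$ remains free.

This answers the question of how to choose $\gamma$ as far as consistency across designs is concerned. It does not rule out that another value does better on a given finite sample. When the cost is unknown at training time, part 3 of Theorem~\ref{thm:main} gives a reason to prefer squared error to the logistic loss that the classical theory cannot see.

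Our consistency results assume $N_1=O(n)$, so they do not include the exact hard margin limit. They also rely on convex losses of at most quadratic growth and on a Hilbert norm penalty. Two natural questions remain: which margin ratio is forced by other penalties, such as the $\ell_1$ penalty associated with boosting, and which losses are stably calibrated for three or more classes.

\appendix

\section{Lemmas}

The constants $G$ and $U$ are as in the proof of Theorem~\ref{thm:oracle}.

\begin{lemma}\label{lem:env}
Let $L$ be standard, $B\ge1$, $y\in\{-1,1\}$ and $\tau\ge0$.
\begin{description}
\item[1.] For $|t|\le B$, the right derivative $q=q(y,\tau,t)$ of $L_y^\tau$ at $t$ satisfies $|q|\le G$ and $L_y^\tau(t)=L_y(t-\tau q)+\half\tau q^2$. On this range, $L_y^\tau(t)$ is $G$-Lipschitz in $t$ and $\half G^2$-Lipschitz in $\tau$.
\item[2.] For each $u\in\reals$ there is $q\in[-G,G]$ such that, for all $s\in\reals$,
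$$
L_y(u+s)\ge L_y^\tau([u]_B)-\omega(B)+\half\tau q^2+qs.
$$
Consequently $L_y^\tau([u]_B)\le L_y^\tau(u)+\omega(B)$.
\item[3.] If $L_y(s)\le U$, then $L_y(s+\xi)\le L_y(s)+c(|\xi|+\xi^2)$ for all $\xi$, where $c$ depends only on $L$ and $B$.
\item[4.] $C$ and $\Delta$ are continuous on $[0,1]\times[0,\infty)\times\reals$.
\end{description}
\end{lemma}

\begin{proof}
{\bf 1.} The minimizer defining $L_y^\tau(t)$ is $t-\tau q$, and $q$ is a subgradient of $L_y$ there. If $q>0$, then $t-\tau q\le t$, so $q\le L_y'(t+)\le G$. The case $q<0$ is symmetric. Thus, with $L_y^*$ the convex conjugate,
$$
L_y^\tau(t)=\max_{|q|\le G}\{qt-L_y^*(q)-\half\tau q^2\}\qquad\mbox{for }|t|\le B.
$$
Both Lipschitz bounds follow.

{\bf 2.} Let $t=[u]_B$ and $q=q(y,\tau,t)$. The subgradient inequality at $t-\tau q$ reads
$$
L_y(u+s)\ge L_y^\tau(t)+\half\tau q^2+qs+q(u-t).
$$
This suffices if $q(u-t)\ge0$. Otherwise, say $u>B$ and $q<0$. Then $L_y$ is nonincreasing on $(-\infty,B]$, so $\inf L_y\ge L_y(B)-\omega(B)\ge L_y^\tau(B)-\omega(B)$. The claim then holds with slope $0$. For the consequence, when $\tau>0$, add $s^2/(2\tau)$ to both sides and minimize over $s$. For $\tau=0$ it is the definition of $\omega$.

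{\bf 3.} By symmetry let $\xi\ge0$. There is nothing to prove if $L_y$ is nonincreasing. Otherwise $\{L_y\le U\}$ has a finite upper bound $s_0$, and convexity gives $L_y(s+\xi)-L_y(s)\le L_y(s_0+\xi)-L_y(s_0)$. This is at most $c(\xi+\xi^2)$ by local Lipschitz continuity and quadratic growth.

{\bf 4.} $C$ is continuous by part 1. By part 2, $\inf_tC$ is the uniform limit as $B\to\infty$ of the continuous functions $\min_{|t|\le B}C$.
\end{proof}

The next two lemmas use two standard facts, in which the $\varepsilon_i$ are independent random signs. First, let $F_a(z)=\varphi(z,u_a(z))$ be integrable, where each $\varphi(z,\cdot)$ is $K$-Lipschitz, and let $\pi(a)\ge0$ be nonrandom. Symmetrization and contraction \citep{ledoux91,meir03} give, for either sign,
\begin{equation}\label{eqn:contr}
E\sup_a\Big\{\pm\sum_i\big(F_a(Z_i)-EF_a\big)-\pi(a)\Big\}\le E\sup_a\Big\{2K\sum_i\varepsilon_iu_a(Z_i)-\pi(a)\Big\}.
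\end{equation}
Keeping the penalty inside the supremum is in the spirit of \citet{liang15}. Second, clipping an $r$-dimensional vector space of functions gives a class of pseudo-dimension at most $r$. By the packing bound of \citet{haussler95} and Dudley's entropy integral,
\begin{equation}\label{eqn:vc}
E\sup_g\sum_{i=1}^n\varepsilon_i[g(X_i)]_M\le c_0M\sqrt{rn},
\end{equation}
where $c_0$ is an absolute constant.

\begin{lemma}\label{lem:orth}
In the notation of the proof of Theorem~\ref{thm:oracle}, let
$$
S_1=\sup_{q\in[-1,1]^n}\Big\|\Sigma_2^{1/2}\sum_iq_i\Psi_i\Big\|,\qquad
S_2=\sup_{q\in[-1,1]^n}\sum_{i\ne j}q_iq_j\ip{\Psi_i}{\Psi_j}.
$$
Then $ES_1\le5\theta$ and $ES_2\le36n\theta$.
\end{lemma}

\begin{proof}
We have $S_1=\sup_{\|a\|\le1}\sum_i|\ip{a}{\Sigma_2^{1/2}\Psi_i}|$. For fixed $a$ the sum has mean at most $n\|\Sigma_2\|\le\theta$. By (\ref{eqn:contr}) and (\ref{eqn:split}),
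$$
ES_1\le\theta+2E\Big\|\sum_i\varepsilon_i\Sigma_2^{1/2}\Psi_i\Big\|\le\theta+2\sqrt{n\tr\Sigma_2^2}\le5\theta.
$$
For $S_2$ we use the usual decoupling argument. Let $\mathcal I$ be a uniformly random subset of $\{1,\dots,n\}$, and put $v_q=\sum_{j\notin\mathcal I}q_j\Psi_j$. Each ordered pair $i\ne j$ has $i\in\mathcal I$ and $j\notin\mathcal I$ with probability $\frac14$. Hence
$$
S_2\le4E_{\mathcal I}\sup_q\sum_{i\in\mathcal I}|\ip{\Psi_i}{v_q}|.
$$
Condition on $\mathcal I$ and on the $\Psi_j$ with $j\notin\mathcal I$. For fixed $q$, the sum has conditional mean at most $n\|\Sigma_2^{1/2}v_q\|$. The supremum of these means is at most $nS_1$. By (\ref{eqn:contr}), the expected supremum of the centered sums is at most
$$
2E\sum_{j\notin\mathcal I}\Big|\sum_{i\in\mathcal I}\varepsilon_i\ip{\Psi_i}{\Psi_j}\Big|\le2n\sqrt{n\tr\Sigma_2^2}\le4n\theta.
$$
Therefore $ES_2\le4(5n\theta+4n\theta)$.
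\end{proof}

\begin{lemma}\label{lem:head}
In the same notation, let $P_n$ be the empirical distribution, and let
$$
S_3=\sup_{w_0\in\sH_0,\,w_1\in\sH_1}\Big\{(P-P_n)\,\ell\big(Z,f_{w_0+w_1}(X)\big)-\frac{\|w_1\|^2}{2n}\Big\}.
$$
Then $ES_3\le c\theta$, where $c$ depends only on $L$ and $B$.
\end{lemma}

\begin{proof}
Let $\Lambda=\sqrt{8U}$ and $\rho(s)=\min(1,(|s|/\Lambda-1)_+)$. Abbreviate $g=f_{w_0}$, $\bar g=[g]_{B+2\Lambda}$ and $f=f_{w_1}$. The values $\ell(z,g+f)$ and $\ell(z,\bar g+f)$ agree when $|f|\le2\Lambda$, so they always differ by at most $U\rho(f)$. Thus
$$
(P-P_n)\ell(Z,g+f)\le(P-P_n)\ell(Z,\bar g+f)+U(P_n-P)\rho(f)+2UP\rho(f).
$$
Since $Pf^2\le\|w_1\|^2/n$, Markov's inequality bounds the last term by $\|w_1\|^2/(4n)$. This leaves a penalty of $\|w_1\|^2/(8n)$ for each of the other two terms. Apply (\ref{eqn:contr}) to them with $K=G$ and $K=U/\Lambda$. For either $K$, maximizing the quadratic gives
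$$
\frac1nE\sup_{w_1}\Big\{2K\sum_i\varepsilon_if_{w_1}(X_i)-\frac{\|w_1\|^2}{8}\Big\}=8K^2\tr\Sigma_1\le32K^2\theta.
$$
By (\ref{eqn:vc}), the contribution of $\bar g$ is at most $2Gc_0(B+2\Lambda)\sqrt{\dim\sH_0/n}\le c\theta$.
\end{proof}

\section{Details on Designs}
\label{app:design}

\begin{lemma}\label{lem:split}
Let $\Phi=(\Phi',\Phi'')$, where $\Phi'$ takes values in $\reals^r$. Suppose the second moment operator $\Sigma''$ of $\Phi''(X)$ satisfies $n\|\Sigma''\|\le\delta$ and $\tr\Sigma''\le T$. Then, with $\sigma=\|\Phi''\|^2$,
$$
N_1\le r+nT,\qquad N_2\le r+n\delta T,\qquad E|\tau(X)-\sigma(X)|\le r/n+2\delta T.
$$
\end{lemma}

\begin{proof}
The variational characterizations of eigenvalues give $\mu_{r+1}\le\|\Sigma''\|$ and $\sum_{j>r}\mu_j\le\tr\Sigma''$. The first two bounds follow, as does $E\tau\le r/n+E\sigma$. Next, $\tau(x)=\max_w\{2f_w(x)-\ip{w}{(I+n\Sigma)w}\}$. Taking $w=(0,\Phi''(x))$ yields $\tau\ge(1-\delta)\sigma$. Finally, $E|\tau-\sigma|=E(\tau-\sigma)+2E(\sigma-\tau)_+$.
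\end{proof}

As an application, let $X$ be uniform on $\{-1,1\}^{\mathbb N}$. The Gaussian kernel on the first $d$ coordinates is
$$
K\exp\Big(-\frac1{2d}\sum_{i\le d}(x_i-x_i')^2\Big)=\sum_{S\subseteq\{1,\dots,d\}}\mu_S\prod_{i\in S}x_ix_i',
$$
where $\mu_S=Kp^{|S|}(1-p)^{d-|S|}$ and $p=(1-e^{-2/d})/2$. Put $d=\lfloor n^{2/(2k+1)}\rfloor$. For fixed $k$ we have $d\to\infty$, $\sum_{j\le k}\binom dj=o(n)$ and $n=o\big(\binom d{k+1}\big)$. These relations persist if $k=k_n\to\infty$ slowly enough.

Given $\tau>0$, choose $K$ so that $\sum_{|S|>k}\mu_S=\tau$. Then $K\ge\tau$, and $\mu_S\le\tau/\binom d{k+1}$ for $|S|>k$. Lemma~\ref{lem:split}, with $\Phi'$ the features of degree at most $k$, gives condition (a) and $\tau_n\to\tau$. For fixed $S$ we have $n\mu_S\to\infty$, so the monomial $\prod_{i\in S}x_i$ has squared norm $1/\mu_S=o(n)$. Monomials span a dense subspace of $L^2(P_X)$, which gives (b). So this design is regular, and the Gaussian kernel alone witnesses necessity in part 1 of Theorem~\ref{thm:main}.

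\begin{lemma}\label{lem:ls}
Suppose $\|\Phi_n(x)\|^2\le T$ for all $n$ and $x$. Suppose also that, for $L(y,t)=\half(y-t)^2$ and every $\eta$, we have $E(\fh_n(X)-2\eta(X)+1)^2\to0$. Then the design is admissible.
\end{lemma}

\begin{proof}
Clearly $N_1\le nT$. Write $\varphi_i=\Phi_n(X_i)$, $A=(I+\sum_{i<n}\varphi_i\otimes\varphi_i)^{-1}$ and $s=\ip{\varphi_n}{A\varphi_n}\le T$. We have $\fh_n=\sum_iY_iW_i$, where the $W_i$ do not depend on the labels and $W_n(x)=\ip{\Phi_n(x)}{A\varphi_n}/(1+s)$. Let $e_j$ be the eigenvectors of $\Sigma$. By Jensen's inequality, $E\ip{e_j}{Ae_j}\ge1/E\ip{e_j}{A^{-1}e_j}\ge1/(1+n\mu_j)$. For $\eta\equiv\half$, therefore,
\begin{align*}
E\fh_n(X)^2=nEW_n(X)^2&\ge\frac{n}{(1+T)^2}E\tr\big[(\Sigma^{1/2}A\Sigma^{1/2})^2\big]\\
&\ge\frac{n}{(1+T)^2}\sum_j\mu_j^2\big(E\ip{e_j}{Ae_j}\big)^2\ge\frac{N_2}{n(1+T)^2}.
\end{align*}
So $N_2=o(n)$, and also $EW_n(X)^2\to0$.

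For (b) we may assume $|g|\le1$. Take $\eta=(1+g)/2$. Let $h$ be the least squares fit to the noiseless labels $g(X_i)$, and let $h'$ be the fit with the last point omitted. Since $f_h=E[\fh_n|X_1,\dots,X_n]$, we have $E(f_h(X)-g(X))^2\to0$. The residuals $r_i=g(X_i)-f_h(X_i)$ satisfy $h=\sum_ir_i\varphi_i$. Hence
$$
\|h\|^2+\sum_ir_i^2=\sum_ir_ig(X_i)\le\sum_i|r_i|,
$$
and in particular $Er_n^2\le1$. The rank one update formulas are $g(X_n)-f_{h'}(X_n)=(1+s)r_n$ and $f_h-f_{h'}=(1+s)r_nW_n$. They give
$$
E|r_n|\le E|g(X)-f_{h'}(X)|\le E|g(X)-f_h(X)|+(1+T)\sqrt{EW_n(X)^2}\to0.
$$
Thus $E\|h\|^2=o(n)$, and some realization of $h$ serves as $h_n$.
\end{proof}

\end{document}
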